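# Sharp Context-Length Rates for In-Context Learning with Lipschitz Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning can be analyzed by treating the prompt as an empirical measure and the model as a Wasserstein–Lipschitz function of that measure. For $d$-dimensional tasks and $k$ examples, Liu et al. (2026) obtain in this way an excess-risk term of order $k^{-1/d}$, under both masked and autoregressive pretraining. We determine how far their bounds can be improved for softmax Transformers. Suppose that queries and keys interact in dimension $r$ at scale $\beta$. For $1$-Lipschitz Transformers with a fixed number of layers and heads, the worst-case rate is, up to logarithmic factors,
$$
\min\bigl\{k^{-1/d},\ \beta^{\,r(d-2)/(4d)}\,k^{-1/2}\bigr\}.
$$
Thus the curse of dimensionality lasts until $k\approx\beta^{r/2}$ and then ends. The upper bound is polynomial in depth and attention scale, and polylogarithmic in the weights and feedforward widths. The lower bound is attained by a four-layer, one-head Transformer, and it persists under both objectives for any number of pretraining tasks. We also determine, up to logarithms, the minimax population excess risk and the optimal division of a data budget between tasks and examples.

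## 1. Introduction

A pretrained Transformer can solve a new prediction problem from examples placed in its prompt (Brown et al., 2020; Garg et al., 2022). This ability is called *in-context learning* (ICL). Without positional encodings, attention sees the examples only through their empirical measure. The model is then a function $f(\rho,\mathbf x)$ of a measure and a query, and on a compact domain it is Lipschitz for the Wasserstein distance $W_1$ (Vuckovic et al., 2021; Mroueh, 2023).

Liu et al. (2026) build a theory of masked and autoregressive pretraining on this property. With $T$ pretraining tasks, $N$ examples per task and $k\le N$ examples at inference, they bound the $k$-shot excess risk of either objective by a multiple of
$$
T^{-1/s}+N^{-1/d}+k^{-1/d}+N^{-1}. \tag{1}
$$
Here $s$ is a dimension of the distribution over tasks, and $d$ is the ambient or intrinsic dimension of the examples. They give no lower bound.

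The proof of (1) uses only the Lipschitz constant of the predictor. The rate $k^{-1/d}$ is natural for arbitrary Lipschitz functionals, since $W_1$ itself converges at that rate (Dudley, 1969). It also appears in the bounds of Cole et al. (2026) for the output measure of a Transformer. A fixed attention layer, however, converges at rate $k^{-1/2}$ (Bohbot et al., 2025; Boursier and Boyer, 2025). The constants in these parametric bounds are exponential in the size of the logits, as is the worst-case Lipschitz constant of mean-field attention (Castin et al., 2024). It therefore remains to decide whether a Transformer with a bounded Lipschitz constant can be as slow as (1), and for how long.

The answer is given by the function
$$
\psi_m(k):=\min\{m,k\}^{1/2-1/d}\,k^{-1/2}=\min\bigl\{k^{-1/d},\ m^{1/2-1/d}k^{-1/2}\bigr\}, \tag{2}
$$
where $m$ is of order $\beta^{r/2}$ up to logarithms. The paper makes three contributions.

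- We prove that the finite-context error of an $L_f$-Lipschitz Transformer is at most a multiple of $L_f\psi_m(k)$. Only the end-to-end Lipschitz constant appears. Individual layers may be exponentially sensitive to the context.
- We construct $1$-Lipschitz Transformers, within the architecture of Liu et al., whose error is at least a multiple of $\psi_{\beta^{r/2}}(k)$. In particular, the term $k^{-1/d}$ in (1) is attained, with no logarithmic loss, under both objectives.
- We replace (1) by a bound of order $T^{-1/2}+\psi_m(N)+\psi_m(k)$ for a fixed number of trainable weights. For the population risk, we show that no learner with values in the class can improve the first two terms by more than logarithms in the worst case. This determines the optimal budget allocation.

Several ingredients have antecedents. Local Taylor expansion of exponential kernels goes back to the fast Gauss transform (Greengard and Strain, 1991). Sui et al. (2026) study low-rank approximation of softmax attention in terms of its interaction dimension, and we do not claim the exponent $r/2$ as new. We need a pointwise version with polylogarithmic dependence on the accuracy, which we prove using the parametrization of monotone sets due to Minty (1962). Modifying a small part of a sample to correct its moments is familiar from robust statistics (Zhu et al., 2022). Our minimax bound uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011). The term $T^{-1/2}$ comes from a standard covering argument, as in Bai et al. (2023).

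**Notation.** Examples lie in a compact set $\mathcal Z=\mathcal X\times\mathcal Y\subseteq\mathbb R^n$, where $n=d_x+d_y$. This set is contained in the centered Euclidean ball of radius $R_0\ge1$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum norm, and $\|\mu\|_1$ for the total mass of $|\mu|$. The empirical measure of $k$ independent samples from $\rho$ is $\widehat\rho^{\,k}$. Two measures *agree on* a function space if they give every function in it the same integral. Constants, including those in $\lesssim$ and $\asymp$, depend only on $n$, $R_0$ and the quantities $d,r,C_0,L_\ell$ introduced below.

## 2. Statistical Model and Pretraining Objectives

We use the model of Liu et al. (2026). A task is a measure $\rho\in\mathcal P(\mathcal Z)$, and tasks are drawn from a meta-distribution $\mathbb P$. A predictor $f:\mathcal P(\mathcal Z)\times\mathcal X\to\mathcal Y$ has population risk and $k$-shot risk
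$$
R_{\mathbb P}(f):=\mathbb E\,\ell\bigl(\mathbf y,f(\rho,\mathbf x)\bigr),\qquad
R_{k,\mathbb P}(f):=\mathbb E\,\ell\bigl(\mathbf y,f(\widehat\rho^{\,k},\mathbf x)\bigr).
$$
Here $\rho\sim\mathbb P$, and $(\mathbf x,\mathbf y)$ is a fresh sample from $\rho$.

The pretraining data consist of $N\ge2$ independent examples $(\mathbf x_{t,j},\mathbf y_{t,j})$ from each of $T$ independent tasks. Let $\widehat\rho_t^{\,(-j)}$ be the empirical measure of the examples of task $t$ other than the $j$-th. Let $\widehat\rho_t^{\,(<j)}$ be that of the first $j-1$. The *masked* and *autoregressive* objectives are
$$
\frac1{TN}\sum_{t=1}^T\sum_{j=1}^N\ell\bigl(\mathbf y_{t,j},f(\widehat\rho_t^{\,(-j)},\mathbf x_{t,j})\bigr),
\qquad
\frac1{T(N-1)}\sum_{t=1}^T\sum_{j=2}^N\ell\bigl(\mathbf y_{t,j},f(\widehat\rho_t^{\,(<j)},\mathbf x_{t,j})\bigr).
$$
We write $f_{T,N}$ for any measurable minimizer of either objective over a class $\mathcal F$.

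**Assumption 1 (Lipschitz loss).** The loss $\ell$ is $L_\ell$-Lipschitz in each argument.

**Assumption 2 (Task dimension).** There are $d>2$ and $C_0\ge1$ such that $\mathbb P$-almost every task is *$d$-dimensional*: for each $\eta\in(0,1]$, its support contains an $\eta$-net with at most $C_0\eta^{-d}$ points.

For $n>2$, Assumption 2 always holds with $d=n$. It holds with the intrinsic dimension when the tasks lie on a compact $C^1$ manifold of dimension greater than two. We make no assumption on the dimension of $\mathbb P$ itself.

## 3. Transformer Architecture

For $\mu\in\mathcal P(\mathcal Z)$, a token map $\mathcal T:\mathcal Z\to\mathcal Z$ and a matrix $A\in\mathbb R^{n\times n}$, set
$$
\mathcal A_A[\mu,\mathcal T](\mathbf z):=
\frac{\int e^{\mathcal T(\mathbf z)^\top A\,\mathcal T(\mathbf u)}\,\mathcal T(\mathbf u)\,d\mu(\mathbf u)}
{\int e^{\mathcal T(\mathbf z)^\top A\,\mathcal T(\mathbf u)}\,d\mu(\mathbf u)}.
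$$
Let $\sigma$ be the ReLU, and let $g_j(\mathbf v)=W_j^{(2)}\sigma(W_j^{(1)}\mathbf v+\mathbf b_j^{(1)})+\mathbf b_j^{(2)}$. Starting from $\mathcal T^{(0)}_\rho=\mathrm{id}$, define
$$
\mathcal T^{(j)}_\rho:=(\mathrm{id}+g_j)\circ\Bigl(\mathcal T^{(j-1)}_\rho+\sum_{h=1}^HV_{j,h}\,\mathcal A_{A_{j,h}}[\rho,\mathcal T^{(j-1)}_\rho]\Bigr),
\qquad
f(\rho,\mathbf x):=W_{\rm out}\mathcal T^{(D)}_\rho(\mathbf x,\mathbf y_{\rm mask}),
$$
where $\mathbf y_{\rm mask}\in\mathcal Y$ is fixed. This is the dot-product architecture of Liu et al., written with $A=W_Q^\top W_K/\sqrt{d_{\rm att}}$ and $V=W_OW_V$. As they do, we require that each block leave $\mathcal Z$ invariant and that predictions lie in $\mathcal Y$.

The Transformer has *size* $(D,H,\Gamma)$, with $\Gamma\ge3$, if it has $D$ layers of $H$ heads, all weights lie in $[-\Gamma,\Gamma]$, and all feedforward widths are at most $\Gamma$.

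**Definition 1 (Interaction type).** Let $r\in\mathbb N$ and $\beta\ge1$. A Transformer has *type* $(r,\beta)$ if each head admits bounded Borel maps $\mathbf q,\boldsymbol\kappa:\mathcal Z\to\mathbb R^r$ and $\alpha,b:\mathcal Z\to\mathbb R$ such that
$$
\mathbf v^\top A\mathbf v'=\langle\mathbf q(\mathbf v),\boldsymbol\kappa(\mathbf v')\rangle+\alpha(\mathbf v)+b(\mathbf v'),
\qquad \|\mathbf q(\mathbf v)\|,\ \|\boldsymbol\kappa(\mathbf v')\|\le\sqrt\beta,
$$
for all tokens $\mathbf v,\mathbf v'$ that can enter its layer.

For example, if $\|W_Q\mathbf v\|\|W_K\mathbf v'\|/\sqrt{d_{\rm att}}\le\beta$ for all heads and tokens, the type is $(d_{\rm att},\beta)$. A constant query coordinate contributes only to $b$ and does not count toward $r$.

**Assumption 3 (Lipschitz predictor).** There is $L_f\ge1$ such that $\|f(\rho,\mathbf x)-f(\rho',\mathbf x)\|\le L_fW_1(\rho,\rho')$ for all $\rho,\rho',\mathbf x$.

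Liu et al. also require Lipschitz continuity in $\mathbf x$. Our upper bounds do not need it, and our examples satisfy it.

## 4. Finite-Context Error of Lipschitz Transformers

**Theorem 2 (Finite-context upper bound).** Let $f$ be a Transformer of size $(D,H,\Gamma)$ and type $(r,\beta)$ that satisfies Assumption 3. Let $\rho$ be $d$-dimensional. For $\tau\ge D\log(H\Gamma)+\log(\beta k)$, put
$$
m:=DH\bigl(\tau(\tau+\beta)\bigr)^{r/2}. \tag{3}
$$
Then
$$
\mathbb E\sup_{\mathbf x\in\mathcal X}\bigl\|f(\widehat\rho^{\,k},\mathbf x)-f(\rho,\mathbf x)\bigr\|\lesssim L_f\,\psi_m(k).
$$

The proof, in Appendix A.1, avoids propagating sampling noise through the layers. We first find $O(m)$ linear statistics, depending on $\rho$, such that any measure matching them *exactly* gives almost the same output as $\rho$. We then move $\widehat\rho^{\,k}$ to such a measure at Wasserstein cost $O(m^{1/2-1/d}k^{-1/2})$. Assumption 3 is applied only to this short move.

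**Remark 3 (Role of the Lipschitz assumption).** Without the factor $L_f$, no bound polynomial in $\beta$ is possible. Suppose a task gives mass $e^{-\beta}$ to a token with logit $\beta$, and the remaining mass to a token with logit $0$. At the population level, the rare token receives at least half of the attention. A sample of size $k\le e^\beta/2$ misses it with probability at least $1/2$.

All lower bounds are stated in the following *cube setting*. We take $\mathcal Z=[-1,1]^n$, $d_y=1$ and $\ell(y,\hat y)=|y-\hat y|$. The integers $d$ and $r$ satisfy $3\le d\le n$ and $1\le r\le n-5$. We take $C_0\ge(2\sqrt d)^d$, so that every task on $[0,1]^d\times\{0\}^{n-d}$ is $d$-dimensional. Let $\rho_\circ$ be the uniform distribution on that set, and write
$$
m_\beta:=\beta^{r/2}.
$$

**Theorem 4 (A Transformer attaining the rate).** In the cube setting there is a constant $C_1\ge2$ with the following property. For all $k\ge1$ and $\beta\ge1$, some Transformer $f$ of size $(4,1,(2\beta)^{C_1})$ and type $(r,\beta)$ satisfies Assumption 3 with $L_f=1$ and
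$$
\mathbb E\bigl|f(\widehat\rho_\circ^{\,k},\mathbf x)-f(\rho_\circ,\mathbf x)\bigr|\gtrsim\psi_{m_\beta}(k)\qquad\text{for all }\mathbf x.
$$

For fixed $D$ and $H$, Theorems 2 and 4 agree up to a power of $\log(\Gamma\beta k)$. For $k\le\beta^{r/2}$, both give exactly the order $k^{-1/d}$. Since $\Gamma$ enters (3) only through its logarithm, polynomially wide feedforward layers cannot produce this slow rate unless the attention is also sharp.

The network, built in Appendix A.2, divides the cube into cells and measures the left–right imbalance of the sample near each cell. The difficulty is to keep it Lipschitz at *every* context, including those for which a softmax denominator is tiny. We arrange that the mass of the tokens using an attention output never exceeds the denominator of that output, so that the two cancel.

## 5. Excess-Risk Bounds for Masked and Autoregressive Pretraining

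A *Transformer class* is a set $\mathcal F$ of Transformers with a common architecture, of size $(D,H,\Gamma)$ and type $(r,\beta)$, that satisfy Assumption 3 with a common $L_f$. We require that the weight vectors form a closed set, and that at most $p\ge1$ of their entries vary over the class.

**Theorem 5 (Excess-risk upper bounds).** Suppose Assumptions 1 and 2 hold, and let $\mathcal F$ be a Transformer class. Define $m$ by (3) with $\tau=D\log(H\Gamma)+\log(\beta TN)$. For both objectives and all $k\le N$,
$$
\begin{aligned}
\mathbb E R_{\mathbb P}(f_{T,N})-\inf_{\mathcal F}R_{\mathbb P}&\lesssim\sqrt{p\tau/T}+L_f\,\psi_m(N),\\
\mathbb E R_{k,\mathbb P}(f_{T,N})-\inf_{\mathcal F}R_{k,\mathbb P}&\lesssim\sqrt{p\tau/T}+L_f\,\psi_m(k).
\end{aligned}
$$

For a fixed class, the exponents $1/s$ and $1/d$ in (1) therefore all become $1/2$, up to logarithms. Appendix A.3 contains the proof.

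Both (1) and Theorem 5 hold for every admissible class, so their sharpness is a question about the worst class. Define
$$
\mathcal E(T,N):=\sup_{\mathcal F}\ \inf_{\tilde f}\ \sup_{\mathbb P}\ \Bigl\{\mathbb E R_{\mathbb P}(\tilde f)-\inf_{\mathcal F}R_{\mathbb P}\Bigr\}.
$$
Here $\mathcal F$ ranges over Transformer classes with the given parameters, $\tilde f$ over all possibly randomized learners with values in $\mathcal F$, and $\mathbb P$ over meta-distributions satisfying Assumption 2.

**Theorem 6 (Excess-risk lower bounds).** In the cube setting, let $D\ge4$, $p\ge2$ and $\Gamma\ge(2\beta)^{C_1}$.

(a) There is a constant $C_*$ with the following property. For each $k$, there is a two-element Transformer class with $L_f=1$ such that, for $\mathbb P=\delta_{\rho_\circ}$, both objectives, every $T\ge1$ and every $N\ge C_*k$,
$$
\mathbb E R_{k,\mathbb P}(f_{T,N})-\inf_{\mathcal F}R_{k,\mathbb P}\gtrsim\psi_{m_\beta}(k).
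$$

(b) For all $T\ge1$ and $N\ge2$,
$$
\mathcal E(T,N)\gtrsim T^{-1/2}+\frac{\psi_{m_\beta}(N)}{\log^2(TN)}.
$$

Take $\beta\ge k^{2/r}$ in part (a). The case $d=n$ shows that the ambient rate $k^{-1/(d_x+d_y)}$ of Liu et al. is attained, and the case $d<n$ does the same for their manifold rate. In the latter case, the class even contains a predictor with zero population risk. Additional pretraining data does not remove the error. Part (b) shows that the dependence on $N$ cannot be improved by choosing another objective. Both parts are proved in Appendix A.4.

**Corollary 7 (Optimal use of a data budget).** In the setting of Theorem 6, fix $D,H,p,L_f$, and let $\Gamma$ be at most a fixed power of $B\ge4$. Up to powers of $\log B$ and constants depending on the fixed quantities,
$$
\min_{TN\le B}\mathcal E(T,N)\quad\text{has order}\quad
\min\bigl\{B^{-1/(d+2)},\ m_\beta^{1/4-1/(2d)}B^{-1/4}\bigr\}.
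$$
Both objectives attain this order with $N\asymp N^\star$ and $T\asymp B/N^\star$, where
$$
N^\star:=\min\bigl\{B^{d/(d+2)},\ m_\beta^{1/2-1/d}B^{1/2}\bigr\}.
$$

Balancing (1) gives the rate $B^{-1/(s+d)}$. For a fixed attention scale, the optimal rate is instead $B^{-1/4}$, with $T$ and $N$ both of order $\sqrt B$. The calculation is in Appendix A.5.

## 6. Conclusion

For Lipschitz Transformers, the Wasserstein rate $k^{-1/d}$ is the correct worst-case rate up to a context length of about $\beta^{r/2}$. Beyond that length the rate is parametric, with a constant polynomial in $\beta$. The same transition governs the excess risk of masked and autoregressive pretraining and the best use of a data budget.

**Limitations.** Logarithmic gaps remain, except in the finite-context error for $k\le\beta^{r/2}$. We do not claim that the dependence on $D$, $H$ or $p$ is optimal, and the dimensions are treated as constants. The construction needs $n\ge r+5$, and its main head has one constant query coordinate in addition to the $r$ interacting ones. The lower bounds concern worst-case classes and do not show that typical trained networks are slow. Theorem 6(a) concerns the two stated objectives, while Theorem 6(b) uses meta-distributions whose dimension is not uniformly bounded.

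## Appendix A. Technical Lemmas and Proofs

### A.1 Proof of Theorem 2

The first lemma compares token maps under a common base measure. This comparison involves no exponential of the logits.

**Lemma 8 (Error propagation).** There is $\Lambda\ge1$, with $\log\Lambda\lesssim D\log(H\Gamma)$, such that the following statements hold for Transformers of size $(D,H,\Gamma)$.

(i) Suppose that, for all $j$ and $h$,
$$
\bigl\|\mathcal A_{A_{j,h}}[\rho',\mathcal T_\rho^{(j-1)}]-\mathcal A_{A_{j,h}}[\rho,\mathcal T_\rho^{(j-1)}]\bigr\|_\infty\le\eta .
$$
Then $\sup_{\mathbf x}\|f(\rho',\mathbf x)-f(\rho,\mathbf x)\|\le\Lambda\eta$.

(ii) If $f$ and $f'$ share an architecture and their weights differ entrywise by at most $\eta$, then $\|f-f'\|_\infty\le\Lambda\eta$.

*Proof.* Suppose two logit functions differ by a bounded function $G$. Along the segment between them, the derivative of the softmax density is that density times $G$ minus its softmax mean. The two softmax measures therefore differ by at most $2\|G\|_\infty$ in $\|\cdot\|_1$. Hence, for any $\mu$,
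$$
\|\mathcal A_A[\mu,\mathcal T]-\mathcal A_{A'}[\mu,\mathcal T']\|_\infty
\le(1+4R_0^2\|A\|)\,\|\mathcal T-\mathcal T'\|_\infty+2R_0^3\|A-A'\|. \tag{4}
$$

Let $e_j$ be the uniform distance between the two token maps after layer $j$, so that $e_0=0$. In case (i), apply (4) with $\mu=\rho'$ and then use the hypothesis. In case (ii), apply (4) at the common context. Since $\|A_{j,h}\|,\|V_{j,h}\|\le n\Gamma$, the inputs to $\mathrm{id}+g_j$ differ in both cases by $O(H\Gamma^2(e_{j-1}+\eta))$.

The map $\mathrm{id}+g_j$ is $O(\Gamma^3)$-Lipschitz. Its inputs have norm $O(H\Gamma)$, so changing its weights by $\eta$ changes its value by $O(H\Gamma^3\eta)$. Thus
$$
e_j\le CH\Gamma^5(e_{j-1}+\eta).
$$
The predictions differ by $O(\Gamma e_D+\eta)$, and iterating the recursion proves both claims. ∎

**Lemma 9 (Low-rank approximation under an envelope).** Let $\rho\in\mathcal P(\mathcal Z)$. Let $\boldsymbol\kappa:\mathcal Z\to\mathbb R^r$ and $b:\mathcal Z\to\mathbb R$ be bounded Borel maps with $\|\boldsymbol\kappa\|\le\sqrt\beta$. For $\|\mathbf q\|\le\sqrt\beta$, put
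$$
w_{\mathbf q}(\mathbf u):=\frac{e^{\langle\mathbf q,\boldsymbol\kappa(\mathbf u)\rangle+b(\mathbf u)}}{\int e^{\langle\mathbf q,\boldsymbol\kappa\rangle+b}\,d\rho},
\qquad \bar w:=\sup_{\|\mathbf q\|\le\sqrt\beta}w_{\mathbf q}.
$$
Then $\int\bar w\,d\rho\le e^2(3\beta)^r$. Moreover, for each $t\ge1$ there is a linear space $\mathcal U$ of bounded Borel functions with
$$
\dim\mathcal U\lesssim(t(t+\beta))^{r/2}
$$
such that every $\mathbf q$ admits $\phi_{\mathbf q}\in\mathcal U$ with $|w_{\mathbf q}-\phi_{\mathbf q}|\le e^{-t}\bar w$ on all of $\mathcal Z$.

*Proof.* The envelope is bounded, and it is Borel by continuity in $\mathbf q$. The query ball has a $\beta^{-1/2}$-net with at most $(3\beta)^r$ points. If $\|\mathbf q-\mathbf q'\|\le\beta^{-1/2}$, then $w_{\mathbf q}\le e^2w_{\mathbf q'}$. Summing over the net gives the integral bound.

Call $(\mathbf q,\mathbf u)$ *relevant* if $w_{\mathbf q}(\mathbf u)\ge e^{-t}\bar w(\mathbf u)$. Two relevant pairs satisfy
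$$
w_{\mathbf q}(\mathbf u)\,w_{\mathbf q'}(\mathbf u')\ge e^{-2t}\,w_{\mathbf q'}(\mathbf u)\,w_{\mathbf q}(\mathbf u').
$$
The normalizing constants and the terms $b$ cancel. Writing $\boldsymbol\kappa=\boldsymbol\kappa(\mathbf u)$ and $\boldsymbol\kappa'=\boldsymbol\kappa(\mathbf u')$, we obtain $\langle\mathbf q-\mathbf q',\boldsymbol\kappa-\boldsymbol\kappa'\rangle\ge-2t$. Therefore
$$
\|\mathbf q-\mathbf q'\|^2+\|\boldsymbol\kappa-\boldsymbol\kappa'\|^2\le\|(\mathbf q+\boldsymbol\kappa)-(\mathbf q'+\boldsymbol\kappa')\|^2+4t. \tag{5}
$$

Partition $\mathbb R^r$ into a grid of cubes of diameter $\sqrt t$. Call a pair of cubes $(\mathsf Q,\mathsf K)$ *active* if some relevant pair has $\mathbf q\in\mathsf Q$ and $\boldsymbol\kappa(\mathbf u)\in\mathsf K$. Fix one such representative $(\mathbf q_0,\boldsymbol\kappa_0)$ for each active pair.

The sum $\mathbf q_0+\boldsymbol\kappa_0$ has norm at most $2\sqrt\beta$, so it lies in one of $O((1+\beta/t)^{r/2})$ cubes. By (5), representatives whose sums lie in the same cube are within $\sqrt{5t}$ of each other in $\mathbb R^{2r}$. Each cube thus accounts for $O(1)$ active pairs, and there are $O((1+\beta/t)^{r/2})$ active pairs in total.

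Let $P=\lceil e^2t\rceil$. Let $\mathcal U$ be spanned, over all active pairs, by the products of $\mathbf 1\{\boldsymbol\kappa(\cdot)\in\mathsf K\}\,w_{\mathbf q_0}$ with monomials in $\boldsymbol\kappa(\cdot)$ of degree less than $P$. Its dimension is $O((1+\beta/t)^{r/2}t^r)$, as required.

Fix $\mathbf q\in\mathsf Q$. We define $\phi_{\mathbf q}$ separately on each set $\{\boldsymbol\kappa(\cdot)\in\mathsf K\}$. If $(\mathsf Q,\mathsf K)$ is inactive, then $w_{\mathbf q}<e^{-t}\bar w$ there, and we take $\phi_{\mathbf q}=0$. If it is active, then on this set
$$
w_{\mathbf q}(\mathbf u)=c\,w_{\mathbf q_0}(\mathbf u)\,e^{x},\qquad
x=\langle\mathbf q-\mathbf q_0,\boldsymbol\kappa(\mathbf u)-\boldsymbol\kappa_0\rangle\in[-t,t],
$$
where $c$ does not depend on $\mathbf u$. Replace $e^x$ by its Taylor polynomial of degree $P-1$. The relative error is at most $e^tt^P/P!\le e^t(et/P)^P\le e^{-t}$. ∎

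**Lemma 10 (Finitely many statistics determine the output).** In the setting of Theorem 2, there is a space $\mathcal V$ of bounded Borel functions, with $\dim\mathcal V\lesssim m$, such that every $\rho'\in\mathcal P(\mathcal Z)$ agreeing with $\rho$ on $\mathcal V$ satisfies
$$
\sup_{\mathbf x}\|f(\rho',\mathbf x)-f(\rho,\mathbf x)\|\le k^{-1/2}.
$$

*Proof.* Set $t=\log\bigl(4e^2R_0(3\beta)^r\Lambda\sqrt k\bigr)$, so that $1\le t\lesssim\tau$. For the head $(j,h)$, write $\mathcal T=\mathcal T_\rho^{(j-1)}$ and apply Lemma 9 to $\boldsymbol\kappa\circ\mathcal T$ and $b\circ\mathcal T$. Let $\mathcal V$ be spanned, over all heads, by $\bar w$, the space $\mathcal U$, and the products of $\mathcal U$ with the $n$ coordinates of $\mathcal T$. Then $\dim\mathcal V\lesssim m$.

Suppose $\rho'$ agrees with $\rho$ on $\mathcal V$. In particular, $\int\bar w\,d\rho'=\int\bar w\,d\rho$. Put $\eta=2e^{2-t}(3\beta)^r$. For every $\mathbf q$, subtracting $\phi_{\mathbf q}$ gives
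$$
\Bigl|\int w_{\mathbf q}\,d\rho'-1\Bigr|\le\eta,\qquad
\Bigl\|\int w_{\mathbf q}\mathcal T\,d(\rho'-\rho)\Bigr\|\le R_0\eta .
$$
For $\mathbf q=\mathbf q(\mathcal T(\mathbf z))$ and any $\mu$, we have
$$
\mathcal A_{A_{j,h}}[\mu,\mathcal T](\mathbf z)=\frac{\int w_{\mathbf q}\mathcal T\,d\mu}{\int w_{\mathbf q}\,d\mu}.
$$
This ratio has norm at most $R_0$, and its denominator is $1$ at $\mu=\rho$. Its values at $\rho$ and $\rho'$ therefore differ by at most $2R_0\eta=1/(\Lambda\sqrt k)$. Lemma 8(i) completes the proof. ∎

The functions in $\mathcal V$ may have very large variance. The next lemma depends only on their number.

**Lemma 11 (Exact repair of a sample).** Let $\mathcal V$ be a finite-dimensional space of bounded Borel functions that contains the constants. Put
$$
\Delta:=\sup_{\phi\in\mathcal V}\bigl|(\widehat\rho^{\,k}-\rho)(\{\phi>0\})\bigr|.
$$
Almost surely, for every $\eta>0$ there is a probability measure $\rho'$ on $\operatorname{supp}\rho$ that agrees with $\rho$ on $\mathcal V$ and satisfies $\|\rho'-\widehat\rho^{\,k}\|_1\le2(\Delta+\eta)$.

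*Proof.* Take a basis of the subspace of $\mathcal V$ consisting of functions that vanish $\rho$-almost everywhere. Let $\Omega$ be the set of their common zeros in $\operatorname{supp}\rho$. Then $\rho(\Omega)=1$, so almost surely the sample lies in $\Omega$. Restrict all functions to $\Omega$, and let $\Phi$ be the vector formed by a basis of the restricted space.

Let $\mathcal C$ be the set of pairs $(\int\Phi\,d\nu,\,c)$ such that $\nu$ is a finite nonnegative measure on $\Omega$ and some nonnegative measure $\nu_0$ satisfies
$$
\nu_0\le\nu,\qquad \nu_0\le\widehat\rho^{\,k},\qquad \nu_0(\Omega)\ge c .
$$
This is a nonempty convex subset of a Euclidean space. It suffices to show that it contains $(\int\Phi\,d\rho,\,1-\Delta-\eta)$. Indeed, the corresponding $\nu$ is then a probability measure that agrees with $\rho$ on $\mathcal V$ and shares mass at least $1-\Delta-\eta$ with $\widehat\rho^{\,k}$.

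Suppose the point is not in $\mathcal C$. By separation, there is a nonzero pair $(\phi,\lambda)\in\mathcal V|_\Omega\times\mathbb R$ such that
$$
\lambda c-\int\phi\,d\nu\le\lambda(1-\Delta-\eta)-\int\phi\,d\rho \tag{6}
$$
for all admissible $(\nu,c)$. Letting $c\to-\infty$ gives $\lambda\ge0$. Taking $\nu$ to be a large point mass gives $\phi\ge0$ on $\Omega$.

If $\lambda=0$, then $\nu=0$ gives $\int\phi\,d\rho\le0$. Thus $\phi$ vanishes almost everywhere, and hence on $\Omega$, a contradiction. We may therefore take $\lambda=1$.

Let $\nu$ be the restriction of $\widehat\rho^{\,k}$ to $\{\phi<1\}$, and let $c=\nu(\Omega)$. The left side of (6) is then $1-\int\min\{\phi,1\}\,d\widehat\rho^{\,k}$. Consequently,
$$
\Delta+\eta\le\int\min\{\phi,1\}\,d\widehat\rho^{\,k}-\int\phi\,d\rho
\le\int_0^1(\widehat\rho^{\,k}-\rho)(\{\phi>x\})\,dx\le\Delta ,
$$
which is again a contradiction. ∎

*Proof of Theorem 2.* Choose $J\ge0$ with $2^{Jd}\le m<2^{(J+1)d}$. For $0\le j\le J$, let $\mathcal N_j$ be a $2^{-j}$-net of $\operatorname{supp}\rho$ with at most $C_02^{jd}$ points. Let $\pi_J$ send each point of the support to a nearest point of $\mathcal N_J$. For $j<J$, let $\pi_j(\mathbf z)$ be a point of $\mathcal N_j$ nearest to $\pi_{j+1}(\mathbf z)$. Ties are broken in a fixed order.

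Enlarge the space of Lemma 10 by the constants and the indicators of the fibers of $\pi_J$. Its dimension remains $O(m)$. Let $\rho'$ be given by Lemma 11. For any $1$-Lipschitz $g$, normalized so that $|g|\le2R_0$,
$$
\int g\,d(\widehat\rho^{\,k}-\rho')
=\int(g-g\circ\pi_J)\,d(\widehat\rho^{\,k}-\rho')+\int g\circ\pi_J\,d(\widehat\rho^{\,k}-\rho).
$$
The increment $g\circ\pi_j-g\circ\pi_{j-1}$ is a function of $\pi_j$ and is bounded by $2^{1-j}$. Kantorovich duality therefore gives
$$
W_1(\widehat\rho^{\,k},\rho')\le2^{-J}\|\widehat\rho^{\,k}-\rho'\|_1+\Xi,\qquad
\Xi:=2R_0\sum_{j=0}^J2^{-j}\bigl\|(\pi_j)_\#(\widehat\rho^{\,k}-\rho)\bigr\|_1. \tag{7}
$$
Apply Assumption 3 and Lemma 10, and let $\eta\to0$. Almost surely,
$$
\sup_{\mathbf x}\|f(\widehat\rho^{\,k},\mathbf x)-f(\rho,\mathbf x)\|\le L_f(2^{1-J}\Delta+\Xi)+k^{-1/2}.
$$
Lemma 15 gives $\mathbb E\Delta\lesssim\sqrt{m/k}$. By Cauchy–Schwarz, the $j$-th norm in (7) has expectation at most $(C_02^{jd}/k)^{1/2}$. Since $d>2$, the last scale dominates the sum. The expected error is therefore $O(L_fm^{1/2-1/d}k^{-1/2})$.

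For the other term of (2), use (7) with $\rho'=\rho$ and $2^{Jd}\asymp k$, bounding $\|\widehat\rho^{\,k}-\rho\|_1$ by $2$. This gives the classical estimate $\mathbb EW_1(\widehat\rho^{\,k},\rho)\lesssim k^{-1/d}$, to which Assumption 3 applies directly. ∎

### A.2 Proof of Theorem 4

We work in the cube setting. Fix an integer $\omega\ge1$ and a real number $\lambda$ such that
$$
1\le\lambda\le\beta,\qquad \lambda r(\omega^d-1)^2\le\beta. \tag{8}
$$
Put $\varepsilon=\omega^{-r}$ and $M=\varepsilon^{-d}$. Divide $[0,1]^d$ into $M$ cells of side $\varepsilon$, indexed by $c\in\{0,\dots,\omega^r-1\}^d$.

Write $c_i=\sum_{l=1}^rc_{i,l}\,\omega^{l-1}$ in base $\omega$, and give the cell $c$ the *address*
$$
\mathbf a_c:=\sum_{i=1}^d\omega^{i-1}(c_{i,1},\dots,c_{i,r})\in\{0,\dots,\omega^d-1\}^r .
$$
Distinct cells have distinct addresses.

For $x\in[-1,1]$, let $o(x)$ be the signed difference between $x/\varepsilon$ and the nearest point of $\{\frac12,\frac32,\dots,\omega^r-\frac12\}$. We use four functions on $\mathcal Z$. Each is a sum of continuous piecewise linear functions of single coordinates.

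- **Address.** Let $\mathbf a(\mathbf z)=\sum_{i\le d}\mathbf a^{(i)}(z_i)$. The function $\mathbf a^{(i)}$ equals $\omega^{i-1}(c_{i,1},\dots,c_{i,r})$ when $|z_i/\varepsilon-c_i-\frac12|\le0.4$. It is linear between these intervals and constant beyond the outermost ones.
- **Key penalty.** Let $\chi(\mathbf z)=\sum_{i\le d}\chi_0(|o(z_i)|)$. The function $\chi_0$ vanishes on $[0,0.3]$. It interpolates linearly the values $j\log2$ at the points $0.4-0.1\cdot2^{-j}$, for $0\le j\le\lceil\log_2(\lambda\omega^d)\rceil$, and is constant afterwards.
- **Value.** Let $\xi(\mathbf z)=\xi_0(o(z_1))$. The function $\xi_0$ is odd, interpolates linearly the values $0,1,1,0$ at $0,0.1,0.3,0.4$, and vanishes beyond $0.4$.
- **Gate.** Let $\gamma(\mathbf z)=\sum_{i\le d}\gamma_0(|o(z_i)|)$. The function $\gamma_0$ is $0$ on $[0,0.2]$, is $1$ on $[0.3,\infty)$, and is linear in between.

Let $\varphi(\mathbf v)=\sum_{l\le r}\varphi_0(v_l)$, where $\varphi_0$ interpolates $x^2/2$ linearly at the integers. Then $\varphi(\mathbf v)\ge\|\mathbf v\|^2/2$, and
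$$
\varphi(\mathbf v-\mathbf a_c)=\varphi(\mathbf v)-\langle\mathbf a_c,\mathbf v\rangle+\|\mathbf a_c\|^2/2. \tag{9}
$$
Define
$$
\begin{gathered}
I_c:=\{\mathbf z\in\mathcal Z:\ |z_i/\varepsilon-c_i-\tfrac12|<0.3\text{ for all }i\le d\},\\
K_c:=e^{-\lambda\varphi(\mathbf a-\mathbf a_c)-\chi},\qquad
\mu_c(\rho):=\frac{\int K_c\,\xi\,d\rho}{\int K_c\,d\rho}.
\end{gathered}
$$
We have $0<K_c\le1$ everywhere, $K_c=1$ on $I_c$, and $|\mu_c|\le1$. Also, $\gamma\ge1$ outside $\bigcup_cI_c$. The network will compute
$$
S(\rho):=\int F_\rho\,d\rho\in[0,1],\qquad
F_\rho:=\sum_c\mathbf 1_{I_c}\,\bigl(|\mu_c(\rho)|-\gamma\bigr)_+ .
$$

**Lemma 12 (Realization).** For $|\theta_1|+|\theta_2|\le1$, the predictor $\theta_1S(\rho)+\theta_2$ is a Transformer of size $(4,1,(2\beta)^{C_1})$ and type $(r,\beta)$. Only two readout weights depend on $(\theta_1,\theta_2)$.

*Proof.* A continuous piecewise linear function on an interval is a ReLU network with one hidden unit per piece. Moreover, $g_j$ can cancel the residual connection, since $\mathbf v=\sigma(\mathbf v)-\sigma(-\mathbf v)$. Put $\Pi=1+\max\chi+\lambda r\omega^{2d}$. The four layers are as follows.

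1. With $A=V=0$, map $\mathbf z$ to
$$
\bigl(\omega^{-d}\mathbf a(\mathbf z),\ \chi(\mathbf z)/\Pi,\ \xi(\mathbf z),\ \gamma(\mathbf z)/d,\ 1,\ 0,\dots,0\bigr).
$$
The last coordinate is zero because $n\ge r+5$.

2. With $A=V=0$, replace the coordinate $v_{r+1}$ by $\frac12v_{r+1}+\frac{\lambda}{2\Pi}\varphi(\omega^d(v_1,\dots,v_r))$.

3. Use the bilinear logit $\lambda\omega^{2d}\sum_{l\le r}v_lv_l'-2\Pi\,v_{r+4}v'_{r+1}$. For tokens originating from $\mathbf z$ and $\mathbf u$, it equals
$$
\lambda\langle\mathbf a(\mathbf z),\mathbf a(\mathbf u)\rangle-\lambda\varphi(\mathbf a(\mathbf u))-\chi(\mathbf u).
$$
By (8), this has type $(r,\beta)$, with query and key $\sqrt\lambda\,\mathbf a$. The value matrix copies coordinate $r+2$ to coordinate $n$. By (9), coordinate $n$ then holds $\mu_c(\rho)$ when $\mathbf z\in I_c$. For every $\mathbf z$ it lies in $[-1,1]$. The feedforward step outputs
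$$
\Bigl(\frac{\sigma(v_n-d\,v_{r+3})+\sigma(-v_n-d\,v_{r+3})}{2d+4},\ 0,\dots,0\Bigr).
$$
The numerator equals $F_\rho(\mathbf z)$, both on the sets $I_c$ and outside them.

4. With $A=0$, copy the mean of coordinate $1$ to coordinate $n$. Then output
$$
\bigl(\min\{1,\sigma((2d+4)v_n)\},\ 1,\ 0,\dots,0\bigr)=(S(\rho),1,0,\dots,0).
$$

Take $W_{\rm out}=(\theta_1,\theta_2,0,\dots,0)$. The normalizations ensure that each block maps the whole cube into itself, for every context. By (8), $\lambda\le\beta$ and $\omega^d\le1+\sqrt\beta$. All slopes, numbers of pieces and matrix entries are therefore bounded by a fixed power of $2\beta$. ∎

**Lemma 13 (End-to-end regularity).** There is a constant $c_0\in(0,1]$ such that $c_0\varepsilon S$ is $1$-Lipschitz on $(\mathcal P(\mathcal Z),W_1)$.

*Proof.* On its $j$-th sloped piece, counted from $j=0$, the function $\chi_0$ has slope $20\cdot2^j\log2$, while $e^{-\chi_0}\le2^{-j}$. Hence $e^{-\chi}$ is $O(1/\varepsilon)$-Lipschitz.

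We also have $\|\nabla\mathbf a\|\lesssim\omega^d/\varepsilon$. This gradient vanishes unless some $|o(z_i)|\ge0.4$, in which case $e^{-\chi}\le1/(\lambda\omega^d)$. Thus $\lambda e^{-\chi}\|\nabla\mathbf a\|\lesssim1/\varepsilon$ almost everywhere.

The local Lipschitz constant of $\varphi$ at $\mathbf v$ is $O(1+\|\mathbf v\|)$. Since the addresses are distinct lattice points,
$$
\sum_c(1+\|\mathbf v-\mathbf a_c\|)\,e^{-\|\mathbf v-\mathbf a_c\|^2/2}\lesssim1
$$
uniformly in $\mathbf v$. Together with $\lambda\ge1$, these bounds give
$$
\sum_cK_c\lesssim1,\qquad\sum_c\|\nabla K_c\|\lesssim1/\varepsilon\quad\text{almost everywhere}. \tag{10}
$$

Now write
$$
S(\rho)-S(\rho')=\int F_{\rho'}\,d(\rho-\rho')+\int(F_\rho-F_{\rho'})\,d\rho .
$$
Each summand of $F_{\rho'}$ tends to zero at the boundary of $I_c$ in $\mathcal Z$. Hence $F_{\rho'}$ has Lipschitz constant at most $\operatorname{Lip}(\gamma)\lesssim1/\varepsilon$, which controls the first integral.

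The second integral is at most $\sum_c\rho(I_c)\,|\mu_c(\rho)-\mu_c(\rho')|$ in absolute value. We have
$$
\mu_c(\rho)-\mu_c(\rho')=\frac{\int K_c\,(\xi-\mu_c(\rho'))\,d(\rho-\rho')}{\int K_c\,d\rho},
\qquad\rho(I_c)\le\int K_c\,d\rho .
$$
For suitable signs $\varsigma_c$, the sum is therefore at most
$$
\int\sum_c\varsigma_cK_c\,(\xi-\mu_c(\rho'))\,d(\rho-\rho').
$$
By (10) and $\operatorname{Lip}(\xi)\lesssim1/\varepsilon$, this integrand is $O(1/\varepsilon)$-Lipschitz on the cube. Hence $|S(\rho)-S(\rho')|\lesssim W_1(\rho,\rho')/\varepsilon$. ∎

**Lemma 14 (Sampling bias).** We have $S(\rho_\circ)=0$. For every $j\ge1$,
$$
\mathbb ES(\widehat\rho_\circ^{\,j})\asymp\min\{1,\sqrt{M/j}\}.
$$

*Proof.* Consider the involution that reflects $z_1$ about its cell center when $|o(z_1)|<0.4$, and fixes $\mathbf z$ otherwise. It preserves $\rho_\circ$, $\gamma$ and every $K_c$ and $I_c$, and it reverses the sign of $\xi$. Thus $\mu_c(\rho_\circ)=0$ for all $c$, and $S(\rho_\circ)=0$.

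Let $Z_1,\dots,Z_j$ be the sample, and abbreviate its empirical measure by $\widehat\rho$. By exchangeability, $\mathbb ES(\widehat\rho)=\mathbb EF_{\widehat\rho}(Z_1)$. Put
$$
I_c^\circ:=I_c\cap\{\gamma=0,\ |\xi|=1\}.
$$
This set has $\rho_\circ$-mass $c_1/M$, where $c_1=0.2\cdot0.4^{d-1}$. With $c$ denoting the cell of $Z_1$, define
$$
U:=1+\#\{i\ge2:Z_i\in I_c^\circ\},\qquad\Sigma:=\sum_{i=1}^jK_c(Z_i),\qquad\zeta:=\max\{1,j/M\}.
$$
Given $Z_1$, the variable $U-1$ is binomial with parameters $j-1$ and $c_1/M$. Hence
$$
\mathbb E[U^{-1}\mid Z_1]\le\min\{1,M/(c_1j)\}\lesssim1/\zeta .
$$
Let $\mathbb E'$ denote expectation given the orbits of all sample points under the involution. Under this conditioning, the nonzero values $\xi(Z_i)$ have independent fair signs, while $U$ and $\Sigma$ are fixed.

For the upper bound, we may assume $Z_1\in I_c$, since otherwise $F_{\widehat\rho}(Z_1)=0$. Then $\Sigma\ge U$, and
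$$
\mathbb E'F_{\widehat\rho}(Z_1)\le\mathbb E'|\mu_c(\widehat\rho)|\le\frac{(\sum_iK_c(Z_i)^2)^{1/2}}{\Sigma}\le U^{-1/2}.
$$
Jensen's inequality gives $\mathbb ES(\widehat\rho)\lesssim\zeta^{-1/2}$.

For the lower bound, condition on the event $Z_1\in\bigcup_cI_c^\circ$, which has probability $c_1$. On this event $F_{\widehat\rho}(Z_1)=|\mu_c(\widehat\rho)|$, and Khintchine's inequality gives $\mathbb E'|\mu_c(\widehat\rho)|\gtrsim\sqrt U/\Sigma$. The cell $c$ is uniform and independent of $Z_2,\dots,Z_j$. By (10), $\mathbb E\Sigma\le1+Cj/M\lesssim\zeta$. Cauchy–Schwarz and Jensen's inequality now give
$$
\mathbb E\frac{\sqrt U}{\Sigma}\ge\frac{(\mathbb EU^{1/4})^2}{\mathbb E\Sigma}\ge\frac{(\mathbb EU^{-1})^{-1/2}}{\mathbb E\Sigma}\gtrsim\zeta^{-1/2}.\qquad∎
$$

*Proof of Theorem 4.* For $\lambda\ge1$ and $j\ge1$, let $\omega(\lambda,j)$ be the largest integer $\omega\ge1$ satisfying $\lambda r(\omega^d-1)^2\le\beta$ and $\omega^{rd}\le j$. The integer $2\omega$ violates one of these conditions. Hence $M=\omega^{rd}$ satisfies
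$$
\min\{j,(\beta/\lambda)^{r/2}\}\lesssim M\le j. \tag{11}
$$
Take $\lambda=1$, $\omega=\omega(1,k)$ and $f=-c_0\varepsilon S$. Lemmas 12 and 13 give the required size, type and Lipschitz constant. By Lemma 14 and (11), the expected error is of order
$$
\varepsilon\sqrt{M/k}=M^{1/2-1/d}k^{-1/2}\gtrsim\psi_{m_\beta}(k).\qquad∎
$$

### A.3 Proof of Theorem 5

Let $\widehat R$ be either objective. For fixed $f$, it is an average of $T$ independent variables, each lying in an interval of length at most $4L_\ell R_0$.

Divide the range of the varying weights into cubes of side at most $1/(\Lambda T)$. Choose one member of $\mathcal F$ from each cube that contains one. By Lemma 8(ii), these members form a uniform $1/T$-net of $\mathcal F$. The logarithm of its cardinality is at most $p\log(1+2\Gamma\Lambda T)\lesssim p\tau$. Hoeffding's inequality and a union bound give
$$
\mathbb E\sup_{f\in\mathcal F}|\widehat R(f)-\mathbb E\widehat R(f)|\lesssim\sqrt{p\tau/T}.
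$$

The mean of the masked objective is $R_{N-1,\mathbb P}$. The mean of the autoregressive objective is $(N-1)^{-1}\sum_{j=1}^{N-1}R_{j,\mathbb P}$. For $j\le N$, Theorem 2 and (2) give
$$
\sup_{\mathcal F}|R_{j,\mathbb P}-R_{\mathbb P}|\lesssim L_f\psi_m(j)\le L_f\sqrt{N/j}\,\psi_m(N).
$$
Since $\sum_{j<N}j^{-1/2}\le2\sqrt N$, both objectives satisfy
$$
\mathbb E\sup_{\mathcal F}|\widehat R-R_{\mathbb P}|\lesssim\sqrt{p\tau/T}+L_f\psi_m(N).
$$
Because $\psi_m$ is nonincreasing, the same bound holds with $R_{k,\mathbb P}$ and $\psi_m(k)$ in place of $R_{\mathbb P}$ and $\psi_m(N)$. The excess risk of an empirical minimizer is at most twice the corresponding uniform deviation. ∎

### A.4 Proof of Theorem 6

The networks of Lemma 12 can be padded with identity layers and zero heads, so it suffices to treat $D=4$ and $H=1$. We repeatedly use the identity $\ell(y,\hat y)=y+|\hat y|$, valid when $\hat y\le0\le y$.

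**Part (a).** Take $\lambda=1$ and $\omega=\omega(1,k)$. Let
$$
\vartheta:=\tfrac12c_0\varepsilon\,\mathbb ES(\widehat\rho_\circ^{\,k}),\qquad
f_1:=-c_0\varepsilon S,\qquad f_2:=-\vartheta,\qquad\mathcal F:=\{f_1,f_2\}.
$$
Under $\rho_\circ$ the labels are nonnegative, so
$$
R_{k,\mathbb P}(f_1)-R_{k,\mathbb P}(f_2)=\vartheta\asymp\varepsilon\sqrt{M/k}\gtrsim\psi_{m_\beta}(k).
$$

For either objective, $\widehat R(f_1)-\widehat R(f_2)=X-\vartheta$, where $X\ge0$ is the average of $c_0\varepsilon S$ over the training contexts. Lemma 14 and $\sum_{j<N}j^{-1/2}\le2\sqrt N$ give, in both cases,
$$
\mathbb EX\lesssim\varepsilon\sqrt{M/N}\lesssim\vartheta\sqrt{k/N}.
$$
If $C_*$ is large enough, then $\mathbb EX\le\vartheta/2$. By Markov's inequality, $f_1$ is the unique empirical minimizer with probability at least $1/2$. The expected excess risk is thus at least $\vartheta/2$. When $d<n$, all labels are zero and $R_{\mathbb P}(f_1)=0$.

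**Part (b).** It suffices to prove each of the two terms separately.

*Step 1: The term $T^{-1/2}$.* Let $\mathcal F$ consist of the constant predictors $\pm1$. Use the two tasks $\delta_{(\mathbf 0,\pm1)}$, with probabilities $(1\pm\eta)/2$ under one hypothesis and $(1\mp\eta)/2$ under the other. Take $\eta=1/(4\sqrt T)$. The Kullback–Leibler divergence between the data distributions is at most $3T\eta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one hypothesis, any learner therefore chooses the worse predictor with probability at least $1/4$. That choice costs $2\eta$.

*Step 2: A family of tasks.* For each cell $c$, choose two points $\mathbf z_c^\pm\in I_c^\circ\cap\operatorname{supp}\rho_\circ$ with $\xi(\mathbf z_c^\pm)=\pm1$. For $\mathbf t\in[-1,1]^M$, set
$$
\rho_{\mathbf t}:=\frac1M\sum_c\Bigl(\frac{1+t_c}2\,\delta_{\mathbf z_c^+}+\frac{1-t_c}2\,\delta_{\mathbf z_c^-}\Bigr).
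$$
The quantity $\mu_c(\rho_{\mathbf t})$ is the average of the $t_{c'}$ with weights proportional to $e^{-\lambda\|\mathbf a_c-\mathbf a_{c'}\|^2/2}$. The weight for $c'=c$ is $1$, and the others sum to $O(e^{-\lambda/2})$. Hence, for a constant $C_2$,
$$
\Bigl|S(\rho_{\mathbf t})-\frac1M\sum_c|t_c|\Bigr|\le C_2e^{-\lambda/2}\max_c|t_c|. \tag{12}
$$
The left side is zero when $M=1$.

*Step 3: Two meta-distributions.* Let $J$ be the smallest even integer that is at least $2\log_2(TN)+5$. Let $\nu_0,\nu_1,c_2$ be as in Lemma 16, and put
$$
\lambda_0:=\max\{1,\,2\log(4C_2J/c_2)\},\qquad\omega:=\omega(\lambda_0,N).
$$
Take $\lambda=\lambda_0$ if $\omega\ge2$, and $\lambda=1$ otherwise. Then (8) holds.

Let $\varkappa=\sqrt{M/N}\le1$. For $i=0,1$, let $\mathbb P_i$ be the law of $\rho_{\mathbf t}$ when the variables $t_c/\varkappa$ are independent with law $\nu_i$. Write $S_i=\mathbb E_{\rho\sim\mathbb P_i}S(\rho)$. By (12),
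$$
S_1-S_0\ge\frac{c_2\varkappa}{2J}.
$$
Let $\mathcal F$ consist of $f_1=-c_0\varepsilon S$ and $f_2=-c_0\varepsilon(S_0+S_1)/2$. The better predictor is $f_1$ under $\mathbb P_0$ and $f_2$ under $\mathbb P_1$. In both cases, the population risks differ by $c_0\varepsilon(S_1-S_0)/2$.

*Step 4: Indistinguishability.* Under both hypotheses, the cells of the $TN$ observations are independent and uniform. Given these cells, the sign vectors of the $TM$ task–cell pairs are independent.

Consider a pair containing $n'$ observations. Under $\mathbb P_i$, its signs have density
$$
\int\prod_{l=1}^{n'}(1+\varkappa x\,\xi_l)\,d\nu_i(x)
=\sum_{E\subseteq\{1,\dots,n'\}}\varkappa^{|E|}\Bigl(\int x^{|E|}d\nu_i\Bigr)\prod_{l\in E}\xi_l
$$
with respect to the uniform law on $\{\pm1\}^{n'}$. The terms with $|E|\le J$ are the same under both hypotheses. By Parseval's identity, the squared total variation distance for this pair is at most $\sum_{j>J}\binom{n'}j\varkappa^{2j}$.

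Since $n'$ is binomial with parameters $N$ and $1/M$, we have $\mathbb E\binom{n'}j\le(N/M)^j/j!$. The expected squared distance is thus at most $\sum_{j>J}1/j!\le2^{1-J}$. Summing over the pairs, the total variation distance between the two data distributions is at most
$$
TM\,2^{(1-J)/2}\le\tfrac14 .
$$

Any learner therefore chooses the worse predictor with probability at least $3/8$ under one hypothesis. By (11), its expected excess risk is at least a constant times
$$
\frac{\varepsilon\varkappa}{J}=\frac{M^{1/2-1/d}}{J\sqrt N}
\gtrsim\frac{\psi_{m_\beta}(N)}{J\lambda_0^{r/4}}
\gtrsim\frac{\psi_{m_\beta}(N)}{\log^2(TN)}.\qquad∎
$$

### A.5 Proof of Corollary 7

Substitution in (2) shows that $\psi_{m_\beta}(N^\star)=\sqrt{N^\star/B}$, and this common value is the stated rate. For the upper bound, apply Theorem 5 with $N=\lfloor N^\star\rfloor$ and $T=\lfloor B/N\rfloor$. Here $\tau=O(\log B)$ and $m=O(m_\beta\log^rB)$.

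For the lower bound, let $TN\le B$. If $N\ge N^\star$, then $T^{-1/2}\ge\sqrt{N^\star/B}$. If $N\le N^\star$, then $\psi_{m_\beta}(N)\ge\psi_{m_\beta}(N^\star)$. Theorem 6(b) gives the claim in both cases. ∎

## Appendix B. Auxiliary Results from the Literature

**Lemma 15 (Uniform deviation over positivity sets).** Let $\mathcal V$ be a finite-dimensional space of bounded Borel functions containing the constants. For a universal constant $C$, every $\rho$ and every $k$,
$$
\mathbb E\sup_{\phi\in\mathcal V}\bigl|(\widehat\rho^{\,k}-\rho)(\{\phi>0\})\bigr|\le C\sqrt{\dim\mathcal V/k}.
$$

The sets $\{\phi>0\}$ have VC dimension at most $\dim\mathcal V$ (Dudley, 1978), so this follows from Vershynin (2018, Theorem 8.3.23). The supremum is measurable because each $\phi$ can be approximated uniformly from below within a fixed countable subset of $\mathcal V$.

**Lemma 16 (Moment-matching priors).** There is a universal $c_2>0$ with the following property. For every even $J\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $J$ and which satisfy
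$$
\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_2/J .
$$

Cai and Low (2011, Lemma 1) give such measures with a gap equal to twice the error of best uniform approximation of $|x|$ by polynomials of degree $J$. That error has order $1/J$ by Bernstein's theorem, which is also stated there.

## References

Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.

L. Bohbot, C. Letrouit, G. Peyré, and F.-X. Vialard. Token sample complexity of attention. arXiv:2512.10656, 2025.

E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: A measure-based perspective. arXiv preprint, 2025.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

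V. Castin, P. Ablin, and G. Peyré. How smooth is attention? *ICML*, 2024.

F. Cole, N. H. Nelsen, and T. Furuya. Stability of measure-to-measure transformers on sub-Gaussian data. arXiv:2610.07717, 2026.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1):40–50, 1969.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

S. Garg, D. Tsipras, P. Liang, and G. Valiant. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.

L. Greengard and J. Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12(1):79–94, 1991.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

C. Liu, C. Xie, F. Tan, Y. Zeng, and L. Zhu. A unified framework for in-context learning with causal and masked language models. arXiv:2607.04081, 2026.

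G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29(3):341–346, 1962.

Y. Mroueh. Towards a statistical theory of learning to learn in-context with transformers. *NeurIPS Workshop on Optimal Transport and Machine Learning*, 2023.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

J. Vuckovic, A. Baratin, and R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.

B. Zhu, J. Jiao, and J. Steinhardt. Generalized resilience and robust statistics. *Annals of Statistics*, 50(4):2256–2283, 2022.
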